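\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Central subspaces of simplicial depth\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central subspace of a distribution is a subspace along which to project so that the integral of a data depth becomes as small as possible. Under elliptical symmetry it is a principal subspace. We show that, for simplicial depth, high dimension can take the place of symmetry. For every log-concave distribution, the angle between the central and the principal subspace of codimension $q$ is at most $Cq^{-1/4}$ divided by the relative eigenvalue gap. The same holds for independent component models with bounded eighth moments and for certain scale mixtures with infinite variance. For log-concave data in $\R^m$, with $m\to\infty$ and the gap bounded away from zero, sample central subspaces of fixed dimension are consistent with $m\log^4m$ observations. These results rest on a two-sided inequality with dimension-free constants, valid for every distribution with finite mean. It shows that, as $m\to\infty$, the integrated simplicial depth is asymptotic to Urysohn's upper bound if and only if an index defined by two observations tends to zero. In that case Oja's simplicial volume is asymptotically a function of Mahalanobis distance, uniformly on the whole space. For halfspace depth the agreement with principal components can fail.
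\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrating a data depth over $\R^m$ gives a measure of dispersion \citep{romanazzi}. \citet{fa} use it to describe data that are spread around a subspace. Among all projections of dimension $q=m-p$ they select the least dispersed one, call its kernel the central subspace, and rank observations by the depth of their projections. The definition needs neither a model nor a covariance matrix. Their Proposition~1 identifies the result for elliptically symmetric distributions: it is the span of the first $p$ directions of principal component analysis (PCA). This leaves the question of what the central subspace is for the distributions of general shape for which the method was designed.

We answer this question for the simplicial depth of \citet{liu}, for large $q$ and a wide class of distributions. Here the dispersion is the expected volume of a random simplex, which depends on $m+1$ observations and is known in closed form only in special cases. Urysohn's inequality bounds it by an explicit function of a Mahalanobis distance. Our main inequality, Theorem~\ref{thm:main}, assumes only a finite mean. It controls the loss in this bound from above and from below by an index $\rho$ that involves only \emph{two} observations.

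If $\rho\to0$ as $m\to\infty$, the dispersions of all projections of fixed codimension become proportional to the square roots of their generalized variances, and the simplicial volume of \citet{oja} becomes a function of Mahalanobis distance. The index is of order at most $1/m$ for all log-concave distributions and for independent components with bounded eighth moments. For these distributions, given an eigenvalue gap, central subspaces of large codimension are therefore close to principal subspaces. For log-concave samples and fixed $p$ this remains true with $n\ge m\log^4m$ observations. The phenomenon depends on the choice of depth: we give an independent component model in which it fails for halfspace depth.

The link between random determinants and zonoids is due to \citet{vitale}, and \citet{km} use it for multivariate Gini indices. The resulting upper bound is known; a recent use of such a comparison is Lemma~3.3 of \citet{hecheng}. \citet{gs} give stability estimates for the inequalities between intrinsic volumes, with constants depending on the dimension. For matrices with independent entries, \citet{nv14} prove a central limit theorem for the logarithm of the determinant, and \citet{nv18} prove Gaussian behaviour of the normal to a random hyperplane. The latter is the closest analogue of our Theorem~\ref{thm:oja} that we know. \citet{ght} study log-volumes of simplices from elliptical distributions. For log-concave distributions, the usual passage from the second to the first moment of the determinant loses a factor exponential in $m$; see for instance Lemma~4.1 of \citet{bp}. From the theory of random determinants we take the idea of exposing one vertex at a time. Conditions on pairs of observations govern typical low-dimensional projections \citep{df}, and \citet{klartag} expands a two-point kernel for that purpose much as we do. Our conclusions concern all projections of high dimension. The step that makes this possible is an estimate for three observations, which shows that the index stays small while the vertices are exposed.

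Section~\ref{sec:index} defines the index and states the main inequality with its first consequences. Section~\ref{sec:pca} treats central subspaces, their sample versions and halfspace depth. Section~\ref{sec:end} closes with some remarks. The longer proofs are collected in the Supplemental Material.

\section{Dispersion measure and pairwise index}
\label{sec:index}

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the operator norm, and $|y_1\wedge\dots\wedge y_j|$ for the volume of the parallelepiped spanned by $y_1,\dots,y_j$. The vector $G$ is standard normal, and $\beta_k=\E|G|\sim\sqrt k$ in dimension $k$. Positive universal constants are denoted by $c,C$, and $C_K$ depends only on $K$.

Let $X\sim F$ in $\R^m$, $m\ge2$, have finite mean, and let $X_i$ be independent copies. The simplicial depth of $x$ is the probability that the simplex $\Delta[X_1,\dots,X_{m+1}]$ contains $x$. By Fubini's theorem its integral is
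\[
\sigma_\Delta(F)=\E\vol\Delta[X_1,\dots,X_{m+1}].
\]
Oja's simplicial volume is $V(x,F)=\E\vol\Delta[x,X_1,\dots,X_m]$.

Fix any $\mu\in\R^m$ and any positive definite matrix $\Sigma$. They need not be moments of $F$. Put
\[
N=m+1,\qquad M(x)=|\Sigma^{-1/2}(x-\mu)|,\qquad Y=\bigl(1,\Sigma^{-1/2}(X-\mu)\bigr)\in\R^N,
\]
so that $|Y|=\sqrt{1+M(X)^2}$.

\begin{definition}[Pairwise index]
The \textbf{index} and the \textbf{Urysohn bound} of $F$ with respect to $(\mu,\Sigma)$ are
\[
\rho=N^2\Bigl(1-\frac{\beta_N}{\beta_{N-1}}\,\frac{\E|Y_1\wedge Y_2|}{(\E|Y|)^2}\Bigr),
\qquad
\bar\sigma=\frac{\beta_1\cdots\beta_N}{m!}\sqrt{\det\Sigma}\,\Bigl(\frac{\E|Y|}{\beta_N}\Bigr)^N .
\]
\end{definition}

Classical inequalities give $\rho\ge0$ and $\sigma_\Delta(F)\le\bar\sigma$.

\begin{theorem}\label{thm:main}
For every $m\ge2$, every $F$ with finite mean and every $(\mu,\Sigma)$,
\[
1-C(\rho+m^{-2})\le\frac{\sigma_\Delta(F)}{\bar\sigma}\le\exp\bigl(Cm^{-2}-c\min(\rho,\sqrt\rho)\bigr).
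\]
In particular, along any sequence with $m\to\infty$, we have $\sigma_\Delta(F)/\bar\sigma\to1$ if and only if $\rho\to0$.
\end{theorem}

No $m$-th root is taken in this comparison. It is therefore accurate enough to detect the effect of a single direction. For a $q\times m$ matrix $B_q$ with orthonormal rows, let $F_{B_q}$ be the distribution of $B_qX$.

\begin{theorem}\label{thm:oja}
Let $F$ have finite mean and $\rho\le1$.

(i) Uniformly in $x\in\R^m$, with a universal implied constant,
\[
V(x,F)=\bigl(1+O(\sqrt\rho+m^{-1})\bigr)\,\frac{\bar\sigma}{\E|Y|}\sqrt{1+M(x)^2}.
\]

(ii) For $1\le p<m$ and $q=m-p$ there is $\kappa>0$, not depending on $B_q$, such that the error $e(B_q)$ in
\[
\sigma_\Delta(F_{B_q})=\bigl(1+e(B_q)\bigr)\,\kappa\sqrt{\det(B_q\Sigma B_q^\top)}
\]
has the following properties. If $p=1$, then $\sup|e|\le C(\sqrt\rho+m^{-1})$. If $p$ is fixed, $m\to\infty$ and $\rho\to0$, then $\sup|e|\to0$.
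\end{theorem}

Both theorems are proved in Section~\ref{sm:det} of the Supplemental Material. We next describe distributions with a small index.

\begin{definition}[The class $\mathcal F_K$]\label{def:class}
We write $F\in\mathcal F_K$ if $X=\mu+r\,\Gamma Z$, where $\Gamma$ is an invertible matrix, $\E Z=0$, $\E ZZ^\top=I$, and one of the following holds:

(a) $\Var f(Z)\le K\,\E|\nabla f(Z)|^2$ for all locally Lipschitz $f$;

(b) the components of $Z$ are independent and $\E Z_i^8\le K$.

\noindent The factor $r>0$ is independent of $Z$, is normalized by $\E r=\E r^{-1}<\infty$, and satisfies $\E r^{-7}\le K\,\E r$. For such $F$ we use this $\mu$ and $\Sigma=\Gamma\Gamma^\top$.
\end{definition}

If $r=1$, then $\Sigma$ is the covariance matrix of $F$.

\begin{example}[Log-concave distributions]
By Theorem~1.1 of \citet{bkl}, every log-concave $Z$ with mean zero and identity covariance satisfies (a) with a universal $K$. So all log-concave distributions, in all dimensions, belong to one class $\mathcal F_K$.
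\end{example}

\begin{example}[Clusters and heavy tails]
An equally weighted mixture of two normal distributions with common covariance satisfies (b) with a universal $K$, however far apart the means are. A rescaled Pareto factor $r$ with tail index in $(1,2]$ gives members of some $\mathcal F_K$ with infinite variance.
\end{example}

\begin{proposition}\label{prop:class}
If $F\in\mathcal F_K$ and $2\le k\le m$, then every $F_{B_k}$ has index at most $C_K/k$ with respect to $(B_k\mu,B_k\Sigma B_k^\top)$.
\end{proposition}

The proof is in Section~\ref{sm:class}.

\section{Central subspaces and principal components}
\label{sec:pca}

\begin{definition}[\citealp{fa}]
A \textbf{central subspace} of dimension $p$ for simplicial depth is the kernel of a matrix $B_q$, $q=m-p$, that minimizes $\sigma_\Delta(F_{B_q})$.
\end{definition}

A minimizer exists by compactness and dominated convergence. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$, and suppose that the relative gap $\gamma=1-\lambda_{p+1}/\lambda_p$ is positive. For a subspace $S_p$ of dimension $p$, let $\Theta(S_p)$ be its largest principal angle with the span of the first $p$ eigenvectors.

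\begin{theorem}\label{thm:pca}
Let $S_p$ be any central subspace of $F$ for simplicial depth, and let $\gamma>0$.

(i) If $F\in\mathcal F_K$, then, for every $1\le p\le m-1$,
\[
\sin\Theta(S_p)\le\frac{C_K}{\gamma\,q^{1/4}}.
\]

(ii) For fixed $p$ and any distributions with finite mean such that $m\to\infty$ and $\rho\to0$, we have $\gamma\sin\Theta(S_p)\to0$.
\end{theorem}

The proof uses a perturbation bound in the manner of \citet{dk}. Write $\Sigma_E$ for the compression of $\Sigma$ to a subspace $E$.

\begin{lemma}\label{lem:dk}
Let $\dim E=q$ and $0\le t\le1$. If $\det\Sigma_E\le(1+t)\det\Sigma_{E'}$ for all $q$-dimensional $E'$ with $\dim(E+E')\le q+1$, then $\gamma\sin\Theta(E^\perp)\le2\sqrt t$.
\end{lemma}

\begin{proof}
Let $\Sigma_{ij}$ be the blocks of $\Sigma$ with respect to $E\oplus E^\perp$. For a unit vector $u\in E^\perp$ put $H=E\oplus\R u$ and $s=u^\top\Sigma u$. The maximum of $\det\Sigma_H/\det\Sigma_{E'}$ over hyperplanes $E'\subset H$ is $\|\Sigma_H\|$, whereas $\det\Sigma_H/\det\Sigma_E\le s$. Together with the Courant--Fischer theorem this gives
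\[
\lambda_p\le\|\Sigma_H\|\le(1+t)s .
\]
Hence $\|\Sigma_{22}^{-1}\|\le(1+t)/\lambda_p$. Moreover $|\Sigma_{12}u|^2+s^2=|\Sigma_Hu|^2\le(1+t)s^2$, so $|\Sigma_{12}u|\le\sqrt t\,|\Sigma_{22}u|$ and $\|\Sigma_{22}^{-1}\Sigma_{21}\|\le\sqrt t$.

Let $Q$, with blocks $Q_1,Q_2$, have the last $q$ eigenvectors as columns, and let $\Sigma Q=Q\Lambda$. Then $\|Q_2\|=\sin\Theta(E^\perp)$ and $Q_2=\Sigma_{22}^{-1}Q_2\Lambda-\Sigma_{22}^{-1}\Sigma_{21}Q_1$. Thus $\|Q_2\|\le(1+t)(1-\gamma)\|Q_2\|+\sqrt t$, which yields $\gamma\|Q_2\|\le t+\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
For (i) we may assume that $q$ is large in terms of $K$. Let $E=S_p^\perp$. Apply Proposition~\ref{prop:class} and the case $p=1$ of Theorem~\ref{thm:oja}(ii) to the projection of $F$ onto each $(q+1)$-dimensional subspace containing $E$. Since $E$ minimizes the dispersion, Lemma~\ref{lem:dk} applies with $t=C_Kq^{-1/2}$. For (ii), Theorem~\ref{thm:oja}(ii) shows that it applies with $t\to0$.
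\end{proof}

\subsection{Sample central subspaces}

Let $\hat F_n$ be the empirical distribution of $n$ independent observations from $F$.

\begin{theorem}\label{thm:sample}
Fix $K$ and $p$. Let $m\to\infty$ and $n\ge m\log^4m$, and let $F$ satisfy Definition~\ref{def:class}(a) with $r=1$ and $\gamma>0$. Then every $p$-dimensional central subspace $\hat S_p$ of $\hat F_n$ for simplicial depth satisfies $\gamma\sin\Theta(\hat S_p)\to0$ in probability. With no assumption on $\gamma$, every sample Oja median $\hat\mu$, that is, every minimizer of $V(\cdot,\hat F_n)$, satisfies $M(\hat\mu)\to0$ in probability.
\end{theorem}

Here $\Theta$ and $M$ refer to the population mean and covariance. The sample size is within a logarithmic factor of what PCA itself requires for normal data \citep{jl}. The proof is in Section~\ref{sm:sample}.

\subsection{Halfspace depth}

The halfspace depth of $y$ is the infimum of the probabilities of closed halfspaces containing $y$. Let $\sigma_H$ be its integral. Theorem~\ref{thm:pca} does not hold for $\sigma_H$.

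\begin{proposition}\label{prop:half}
Let $X=(\xi,G_2,\dots,G_m)$ have independent components, with $G_i$ standard normal and $\xi$ uniform on $[-1.2,-1]\cup[1,1.2]$. Then $F\in\mathcal F_K$, and $K$ and the gap $\gamma>0$ for $p=1$ do not depend on $m$. Yet central lines $S_1$ for halfspace depth satisfy
\[
\limsup_{m\to\infty}\cos\Theta(S_1)\le1.2\sqrt{2/\pi}<0.96 .
\]
\end{proposition}

\begin{proof}
Condition (b) holds, and $\Var\xi>1$ makes $e_1$ the first principal direction. Let $q=m-1$. The standard normal distribution on $\R^q$ has halfspace dispersion
\[
s_q=\int\bP(G_1\ge|y|)\,dy=\tfrac12\vol(\mathbb B^q)\,\E|G_1|^q,
\]
where $\mathbb B^q$ is the unit ball. By Stirling's formula $s_q/s_{q-1}\to\sqrt{2\pi}$.

In suitable coordinates, the projection along a line at angle $\Theta$ to $e_1$ is distributed as $(\xi\sin\Theta+G_1\cos\Theta,G_2,\dots,G_q)$. For a centrally symmetric vector $W$ with a density, the depth of $y$ is $\frac12\inf_{|\theta|=1}\bP(|\langle\theta,W\rangle|\ge|\langle\theta,y\rangle|)$. Shifting a centered normal variable does not decrease its two-sided tails. So deleting $\xi\sin\Theta$ does not increase the depth, and the dispersion is at least $s_q\cos\Theta$.

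For $\Theta=\pi/2$ the depth of $(y_1,y')$ vanishes if $|y_1|>1.2$ and is always at most $\bP(G_1\ge|y'|)$. This projection has dispersion at most $2.4\,s_{q-1}$. A minimizer therefore has $\cos\Theta\le2.4\,s_{q-1}/s_q$.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

In the class $\mathcal F_K$, given an eigenvalue gap and a large codimension, the central subspace of simplicial depth is approximately the solution of an eigenvalue problem. This identifies the target of the method without symmetry. It also shows that, in this regime, skewness or a two-cluster structure affects the answer essentially only through $\Sigma$. Halfspace depth can retain further information.

Our bounds say nothing for small $q$, which is the setting of the bivariate trade data of \citet{fa}. We do not claim that the exponent $1/4$ or the power of the logarithm is optimal. The condition $\rho\to0$ is necessary and sufficient in Theorem~\ref{thm:main}, but for agreement with PCA we have shown only that it is sufficient.

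\newpage
\appendix
\noindent{\Large\textbf{Supplemental material}}

\section{Random determinants}
\label{sm:det}

Subsection~\ref{sm:prelim} recalls some convex geometry. Subsection~\ref{sm:step} follows the index through one projection, and Subsection~\ref{sm:crude} gives a rough bound for use once the dimension is small. The last two subsections prove Theorems~\ref{thm:main} and~\ref{thm:oja}.

\subsection{Zonoids}
\label{sm:prelim}

In this section $Y$ is any random vector in a Euclidean space of dimension $k\ge2$ with $0<\E|Y|<\infty$. Put
\[
v_j=\frac{\E|Y_1\wedge\dots\wedge Y_j|}{\beta_k\beta_{k-1}\cdots\beta_{k-j+1}},\qquad
R=\frac{v_k}{v_1^k},\qquad \delta=1-\frac{v_2}{v_1^2},\qquad \rho=k^2\delta .
\]
For the vector $Y$ of Section~\ref{sec:index} this is the same $\rho$, and $R=\sigma_\Delta(F)/\bar\sigma$ because $m!\,\sigma_\Delta(F)=\sqrt{\det\Sigma}\;\E|Y_1\wedge\dots\wedge Y_N|$.

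Let $\mathcal Z$ be the zonoid with support function $h(\theta)=\E|\langle\theta,Y\rangle|/\beta_1$. Let $\mathbb B$ be the unit ball and $\omega$ the uniform probability measure on the unit sphere. Then $v_j$ is the ratio of the $j$-th intrinsic volumes of $\mathcal Z$ and $\mathbb B$ \citep{vitale,schneider}. We use the following standard facts \citep{schneider,groemer}, in which $v_0=1$ and $\nabla$ is the spherical gradient:
\begin{gather}
v_j\le v_1^j,\qquad \frac{\vol(s\mathcal Z+(1-s)\mathbb B)}{\vol\mathbb B}=\sum_{j=0}^k\binom kj s^j(1-s)^{k-j}v_j\quad(0\le s\le1),\label{eq:steiner}\\
v_1=\int h\,d\omega,\qquad v_2=\int\Bigl(h^2-\frac{|\nabla h|^2}{k-1}\Bigr)d\omega,\label{eq:v2}\\
v_k\int h^{-k}\,d\omega\le1\quad\text{if }v_k>0\quad\text{(Blaschke--Santal\'o)}.\label{eq:bs}
\end{gather}

For the rest of Section~\ref{sm:det} we scale $Y$ so that $v_1=1$, unless stated otherwise. The function $g=h-1$ is even with mean zero, so $\int|\nabla g|^2d\omega\ge2k\int g^2d\omega$. By \eqref{eq:v2},
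\begin{equation}\label{eq:grad}
\int g^2\,d\omega\le\frac1{2k}\int|\nabla h|^2\,d\omega\le\delta .
\end{equation}

The \emph{direction measure} $\nu$ of $Y$ is the even probability measure on the sphere with $\int f\,d\nu=\E[|Y|f(Y/|Y|)]/\E|Y|$ for even $f$. We have
\[
v_j=c_j^{-1}\int|x_1\wedge\dots\wedge x_j|\,d\nu^j,\qquad c_j=\int|x_1\wedge\dots\wedge x_j|\,d\omega^j,
\]
where $c_2\ge1-1/k$ and $c_3\ge c_2(1-2/k)$. Let $Y^x$ be the projection of $Y$ onto $x^\perp$, regarded as a vector of dimension $k-1$. The formula ``base times height'' reads, for any scaling,
\begin{equation}\label{eq:rec}
v_{j+1}(Y)=v_1(Y)\int v_j(Y^x)\,d\nu(x).
\end{equation}

Put $\eta=\nu-\omega$ and $T_j=\int x^{\otimes j}d\eta$. This tensor vanishes for $j=0$ and for odd $j$. Write $\sqrt{1-s}=1-\sum_{i\ge1}a_is^i$, where $a_i>0$ and $\sum a_i=1$. For unit vectors $x,y$,
\[
1-|x\wedge y|=\langle\phi(x),\phi(y)\rangle,\qquad \phi(x)=(\sqrt{a_i}\,x^{\otimes2i})_{i\ge1},\qquad|\phi(x)|=1 .
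\]
Let $\zeta=\int\phi\,d\eta$ and $w(x)=v_1(Y^x)=c_2^{-1}\int|x\wedge y|\,d\nu(y)$. Since $\int|x\wedge y|\,d\omega(y)=c_2$ for every $x$,
\begin{equation}\label{eq:kernel}
w(x)-1=-\frac{\langle\phi(x),\zeta\rangle}{c_2},\qquad c_2\delta=|\zeta|^2=\sum_{i\ge1}a_i|T_{2i}|^2 .
\end{equation}
In particular $|w-1|\le\sqrt{2\delta}$, and $|T_j|\le C\sqrt\delta$ for $j\le48$.

\subsection{Removing one dimension}
\label{sm:step}

\begin{lemma}\label{lem:three}
For $k\ge3$, $\ \bigl|\int|x\wedge y\wedge z|\,d\eta^3\bigr|\le C(\delta^{3/2}+k^{-12})$.
\end{lemma}

\begin{proof}
Let $L=24$, $a=\langle x,y\rangle$, $b=\langle y,z\rangle$, $d=\langle z,x\rangle$, and let $P_{xy}$ project onto the span of $x,y$. The integrand is
\[
f=\sqrt{1-a^2-b^2-d^2+2abd}=\sqrt{1-a^2}\,\sqrt{1-|P_{xy}z|^2}.
\]
The first expression is analytic on the open complex polydisc of radius $1/2$. So its Taylor series converges absolutely for $|a|,|b|,|d|\le1/4$. Let $\Phi$ be the sum of the terms whose three exponents are all less than $L$.

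If $|a|\le1/4$, let $A(x,y;z)$ be the sum of the terms in which $a$ has exponent at least $L$ and $b,d$ have exponents less than $L$. If $|a|>1/4$, put
\[
A(x,y;z)=\sqrt{1-a^2}\Bigl(1-\sum_{i<L/2}a_i|P_{xy}z|^{2i}\Bigr)-\Phi .
\]
In both cases $A(x,y;\cdot)$ is a polynomial of degree at most $2L$ in the orthonormal coordinates of $P_{xy}z$, with coefficients bounded by $Ca^L$. Summing over cyclic permutations of $(x,y,z)$, we claim that
\begin{equation}\label{eq:rem}
\Bigl|f-\Phi-\sum_{\rm cyc}A(x,y;z)\Bigr|\le C\sum_{\rm cyc}a^L|P_{xy}z|^L .
\end{equation}
Note that $|b|,|d|\le|P_{xy}z|$. If $|a|,|b|,|d|\le1/4$, the difference consists of the terms with at least two exponents $\ge L$, and \eqref{eq:rem} follows. Otherwise say $|a|>1/4$. Then $|f-\Phi-A(x,y;z)|\le|P_{xy}z|^L$, and the other two summands are bounded by $C(b^L+d^L)$. Again \eqref{eq:rem} follows.

We integrate each part. The integral $\int a^ib^jd^l\,d\eta^3$ is the trace of a product of three matrices, obtained by reshaping $T_{i+j}$, $T_{j+l}$ and $T_{l+i}$. It is bounded by the product of their Euclidean norms. Hence $|\int\Phi\,d\eta^3|\le C\delta^{3/2}$. For fixed $x,y$ we have $|\int A(x,y;z)\,d\eta(z)|\le Ca^L\sqrt\delta$. Finally $|\eta|\le\eta+2\omega$, so
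\[
\int a^L\,d|\eta|^2\le|T_L|^2+Ck^{-12}\le C(\delta+k^{-12}),\qquad
\int|P_{xy}z|^L\,d|\eta|(z)\le C(\sqrt\delta+k^{-12}).
\]
The terms $A$ and the remainder \eqref{eq:rem} thus contribute at most $C(\delta+k^{-12})(\sqrt\delta+k^{-12})$. Since $\delta\le1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:step}
If $k\ge3$ and $\delta\le1/8$, then $|w-1|\le1/2$ and
\begin{gather*}
\int(w-1)\,d\nu=-\delta,\qquad \int(w-1)^2\,d\nu\le\delta\Bigl(\frac1{k-1}+\sqrt{2\delta}\Bigr),\\
(k-1)\int\delta(Y^x)\,d\nu(x)\le(1+C\sqrt\delta)\,k\delta+Ck^{-11}.
\end{gather*}
\end{lemma}

\begin{proof}
The bound on $|w-1|$ comes from \eqref{eq:kernel}, and the first identity is \eqref{eq:rec}. The kernel $\langle\phi(x),\phi(y)\rangle$ is symmetric and nonnegative. By Schur's test its operator norm on $L^2(\nu)$ is at most $\sup_x(1-c_2w(x))\le1-c_2+|\zeta|$. The operator $\int\phi\otimes\phi\,d\nu$ has the same norm. Therefore
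\[
\int(w-1)^2d\nu\le\frac{|\zeta|^2}{c_2^2}\,(1-c_2+|\zeta|)\le\delta\Bigl(\frac1{k-1}+\sqrt{2\delta}\Bigr).
\]
Next substitute $\nu=\omega+\eta$ in $v_3$. Terms with exactly one factor $\eta$ vanish. Each term with exactly two equals $-\delta$, because $\int|x\wedge y\wedge z|\,d\omega(z)=|x\wedge y|\,c_3/c_2$. So $v_3=1-3\delta+J$, where $|J|\le C(\delta^{3/2}+k^{-12})$ by Lemma~\ref{lem:three}. By \eqref{eq:rec},
\[
\int w(x)^2\delta(Y^x)\,d\nu=\int w^2d\nu-v_3=\delta+\int(w-1)^2d\nu-J .
\]
The last assertion follows from this and $w^{-2}\le1+C\sqrt\delta$.
\end{proof}

\subsection{A bound with polynomial loss}
\label{sm:crude}

\begin{lemma}\label{lem:crude}
For $k\ge2$, $\ 1-R\le20k^4\delta$.
\end{lemma}

\begin{proof}
Let $s=1-1/k$, and let $\varrho$ be the radial function of $\mathcal Z'=s\mathcal Z+k^{-1}\mathbb B$. For almost every unit vector $u$, the point $h(u)u+\nabla h(u)$ lies in $\mathcal Z$. So $\mathcal Z'$ contains the ball of radius $1/k$ around $s$ times this point. Where $|\nabla h|\le1/k$ this gives
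\[
\varrho\ge sh+\sqrt{k^{-2}-|\nabla h|^2}\ge1+sg-k|\nabla h|^2 .
\]
Elsewhere $1+sg-\varrho\le2+g^2\le2k^2|\nabla h|^2+g^2$. By \eqref{eq:grad}, $\int(1-\varrho)\,d\omega\le5k^3\delta$, and Bernoulli's inequality gives
\[
\vol\mathcal Z'/\vol\mathbb B=\int\varrho^k\,d\omega\ge1-5k^4\delta .
\]
By \eqref{eq:steiner} the left side is at most $1-s^k(1-R)$, and $s^k\ge1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sm:main}

Let $Y$ have dimension $N$ and put $\varepsilon=\rho+N^{-2}$. We prove, for an arbitrary $Y$,
\begin{equation}\label{eq:main}
1-C\varepsilon\le R\le\exp\bigl(CN^{-2}-c\min(\rho,\sqrt\rho)\bigr).
\end{equation}

\emph{Lower bound.} We may assume that $\varepsilon$ is small, so that $N$ is large. Let $l=\lceil N^{1/3}\rceil$. Define random subspaces $W_N=\R^N\supset W_{N-1}\supset\cdots$, with orthogonal projections $P_k$, as follows. Given $W_k$, draw $x$ from the direction measure of $P_kY$ and set $W_{k-1}=W_k\cap x^\perp$. Let $w_k,\delta_k,R_k$ be the values of $v_1,\delta,R$ for $P_kY$ in $W_k$. Going downwards, stop at the first $k=\tau$ with $k=l$ or $k\delta_k>1/N$.

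Before stopping, Lemma~\ref{lem:step} applies and $\sqrt{\delta_k}\le(Nk)^{-1/2}\le1/k$. Let $U_k$ be $k\delta_k$ for $k\ge\tau$ and $\tau\delta_\tau$ for $k<\tau$. Then
\[
\E U_{k-1}\le\bigl(1+C(Nk)^{-1/2}\bigr)\E U_k+Ck^{-11}\qquad(l<k\le N).
\]
Since $\sum_{k\le N}(Nk)^{-1/2}\le2$, we get $\E U_k\le C(N\delta+l^{-10})\le C\varepsilon/N$ for all $k\ge l$. Markov's inequality and Lemma~\ref{lem:crude} now give
\begin{equation}\label{eq:tau}
\bP(\tau>l)\le C\varepsilon,\qquad \E(1-R_\tau)\le\bP(\tau>l)+20l^3\,\E U_l\le C\varepsilon .
\end{equation}
Also, $D=\sum_{k>\tau}k\delta_k$ satisfies $D\le1$ and $\E D\le C\varepsilon$.

Iterating \eqref{eq:rec} until time $\tau$ and using $w_N=1$, we obtain
\[
R=\E[\Pi R_\tau],\qquad \Pi=w_\tau^\tau\prod_{k>\tau}w_k=\prod_{k>\tau}\Bigl(\frac{w_{k-1}}{w_k}\Bigr)^{k-1}.
\]
By Lemma~\ref{lem:step}, before stopping, the conditional mean and second moment of $(k-1)\log(w_{k-1}/w_k)$ are both bounded in absolute value by $Ck\delta_k$. Splitting $\log\Pi$ into a martingale and its drift gives
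\begin{equation}\label{eq:Pi}
|\E\log\Pi|\le C\varepsilon,\qquad \E(\log\Pi)^2\le C\,\E(D+D^2)\le C\varepsilon .
\end{equation}
Since $\Pi\ge1+\log\Pi$ and $0\le R_\tau\le1$,
\[
R\ge1+\E\log\Pi-\E(1-R_\tau)-\bigl(\E(1-R_\tau)\,\E(\log\Pi)^2\bigr)^{1/2}\ge1-C\varepsilon .
\]

\emph{Upper bound.} As $R\le1$, we may assume that $R>0$ and $\delta\ge420N^{-4}$. For even $j\ge8$,
\[
|T_j|^2\le\int\langle x,y\rangle^j\,d\nu^2\le\int\langle x,y\rangle^8\,d\nu^2\le|T_8|^2+105N^{-4}.
\]
So \eqref{eq:kernel} yields $j\in\{2,4,6,8\}$ with $|T_j|^2\ge\delta/4$. Let $f(\theta)=\langle T_j,\theta^{\otimes j}\rangle$. Its top Hermite component shows that $\E f(G)^2\ge j!\,|T_j|^2$. By homogeneity, $\|f\|_2\ge cN^{-j/2}\sqrt\delta$, where norms of functions are taken with respect to $\omega$.

By the Funk--Hecke formula, the kernel $|\langle\theta,x\rangle|^\alpha$ multiplies spherical harmonics of degree $2i$ by
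\[
\int|x_1|^\alpha d\omega\cdot\prod_{s=0}^{i-1}\frac{\alpha-2s}{N+\alpha+2s}.
\]
The functions $f$ and $g\int|x_1|\,d\omega$ are the images of $\eta$ for $\alpha=j$ and $\alpha=1$. Let $\tilde g$ be the part of $g$ of degree at most $8$. Comparing multipliers gives $\|f\|_2\le CN^{-j/2}\|\tilde g\|_2$. Thus $\psi=\tilde g/\|\tilde g\|_2$ has mean zero and $\int g\psi\,d\omega\ge c\sqrt\delta$.

The $L^4$ and $L^2$ norms of spherical harmonics of bounded degree are comparable uniformly in the dimension \citep{duo}. So $\|\psi\|_4\le C$, and \eqref{eq:grad} gives $|\int g\psi^2d\omega|\le C\sqrt\delta$. Consider the probability density $\varphi=(1-t\psi)^2/(1+t^2)$, where $t>0$ is below a small universal constant. It satisfies $\int\varphi\log\varphi\le\int(\varphi-1)^2\le Ct^2$. By \eqref{eq:bs}, $h\le e^g$ and Jensen's inequality,
\[
-\log R\ge\log\int e^{-Ng}d\omega\ge-N\int g\varphi\,d\omega-\int\varphi\log\varphi\,d\omega\ge ct\sqrt\rho-Ct^2 .
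\]
Take for $t$ a small multiple of $\min(1,\sqrt\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:oja}}

Let $Y$ be arbitrary with $v_1=1$ and $\rho\le1$, and let $u$ be a unit vector. We show that
\begin{equation}\label{eq:hyper}
|v_{N-1}(Y^u)-1|\le C\sqrt\varepsilon .
\end{equation}
In one direction, $v_{N-1}(Y^u)\le w(u)^{N-1}\le e^{\sqrt{2\rho}}$. For the other, put $t=\sqrt\varepsilon/N$ and let $\nu_u$ be uniform on $\{\pm u\}$. Take $\tilde Y$ with direction measure $(\nu+t\nu_u)/(1+t)$ and $v_1(\tilde Y)=1+t$. The measure $\nu_u$ has $\delta=1$, so \eqref{eq:kernel} and the triangle inequality give $\delta(\tilde Y)^{1/2}\le\sqrt\delta+t$. Hence $\rho(\tilde Y)\le4\varepsilon$. A determinant with two columns parallel to $u$ vanishes, and so, by \eqref{eq:main},
\[
v_N(Y)+Nt\,v_{N-1}(Y^u)=v_N(\tilde Y)=(1+t)^NR(\tilde Y)\ge(1+Nt)(1-C\varepsilon).
\]
Since $v_N(Y)\le1$, this proves \eqref{eq:hyper}.

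If $\varepsilon\to0$, then $w(u)^N\to1$ and $R(Y^u)\to1$ uniformly in $u$. The upper bound in \eqref{eq:main} then gives $\rho(Y^u)\to0$ uniformly, so \eqref{eq:hyper} can be iterated a fixed number $p$ of times. Undoing the scaling, we obtain, uniformly in $u_1,\dots,u_p\in\R^N$,
\begin{equation}\label{eq:frames}
\E|Y_1\wedge\dots\wedge Y_{N-p}\wedge u_1\wedge\dots\wedge u_p|=(1+o(1))\,D_0\,|u_1\wedge\dots\wedge u_p|,
\end{equation}
where $D_0=\beta_1\cdots\beta_{N-p}\,v_1^{N-p}$. For $p=1$ the relative error is at most $C\sqrt\varepsilon$ whenever $\rho\le1$.

Now take $Y$ as in Section~\ref{sec:index}. For $p=1$ and $u_1=(1,\Sigma^{-1/2}(x-\mu))$, the left side of \eqref{eq:frames} is $m!\,V(x,F)/\sqrt{\det\Sigma}$. This gives (i). For (ii), let $b_1,\dots,b_p$ be an orthonormal basis of $\ker B_q$ and put $u_i=(0,\Sigma^{-1/2}b_i)$. The left side is then $q!\,\sigma_\Delta(F_{B_q})/\sqrt{\det\Sigma}$. Jacobi's identity for complementary minors gives
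\begin{equation}\label{eq:jacobi}
|u_1\wedge\dots\wedge u_p|^2=\det(B_q\Sigma B_q^\top)/\det\Sigma .
\end{equation}
So (ii) holds with $\kappa=D_0/q!$. \qed

\section{The index in the class $\mathcal F_K$}
\label{sm:class}

From now on constants may depend on $K$. Call a random vector $Y$ \emph{regular} if $\E YY^\top=I$ and
\begin{equation}\label{eq:reg}
\E|Y^\top AY-\tr A|^4\le C|A|^4,\qquad \bigl|\E(PY)^{\otimes4}-\E(PG)^{\otimes4}\bigr|^2\le C\operatorname{rank}P
\end{equation}
for all symmetric matrices $A$ and orthogonal projections $P$. Orthogonal projections of regular vectors are regular with the same constant. Taking $A=uu^\top$ shows that $\E\langle u,Y\rangle^8\le C$ for unit $u$.

\begin{lemma}\label{lem:reg}
A regular vector of dimension $k\ge2$ has $\rho\le C/k$.
\end{lemma}

\begin{proof}
Let $s=|Y|/\sqrt k$. Then $\E(s^2-1)^4\le Ck^{-2}$, so $\bP(s<1/2)\le Ck^{-2}$, and $\E s\ge c$ by H\"older's inequality. By \eqref{eq:kernel} it suffices to show $|T_j|^2\le Ck^{-3}$ uniformly in even $j$.

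For $j\ge6$ we have $|T_j|^2\le\int\langle x,y\rangle^6d\nu^2$. On $\{s\ge1/2\}$, $s\langle Y/|Y|,u\rangle^6\le32k^{-3}\langle Y,u\rangle^6$. So pairs in which at least one copy has $s\ge1/2$ contribute at most $Ck^{-3}$. The other pairs contribute at most $Ck^{-4}$.

For $j\in\{2,4\}$, let $A$ be a symmetric traceless tensor of order $j$ with $|A|=1$. Put $\xi=\langle A,Y^{\otimes j}\rangle/|Y|^{j-2}$, with all ratios read as $0$ at $Y=0$. Then
\[
\langle T_j,A\rangle=\frac{\E[\xi/s]}{k\,\E s},\qquad|\xi|\le ks^2,\qquad\E\xi^2\le C .
\]
For $j=4$ the last bound follows from $\xi^2\le\sum_{a,b}(Y^\top A_{ab}Y)^2$, where the slices $A_{ab}$ are traceless matrices. The expectation $\E[\xi s^{j-2}]$ is $0$ for $j=2$. For $j=4$ it is at most $Ck^{-1/2}$ in absolute value, by \eqref{eq:reg} with $P=I$. Moreover
\[
\E\bigl[|\xi|\,|s^{-1}-s^{j-2}|\bigr]\le C\bigl(\E\xi^2\,\E(s^2-1)^2\bigr)^{1/2}+k\,\bP(s<1/2)\le Ck^{-1/2}.
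\]
So the traceless parts of $T_2$ and $T_4$ have norm at most $Ck^{-3/2}$, and $T_2$ is traceless. The remaining part of $T_4$ is the symmetrization $H$ of $I\otimes B$ for a symmetric matrix $B$. We have $|H|^2=((k+4)|B|^2+(\tr B)^2)/6\ge|B|^2$, and also $|H|^2=\langle T_4,H\rangle=\langle T_2,B\rangle$. Hence $|H|\le|T_2|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
We first check that $Z$ is regular. Let $\mathcal K=\E Z^{\otimes4}-\E G^{\otimes4}$. The second condition in \eqref{eq:reg} follows if $|\mathcal K(u,\cdot,\cdot,\cdot)|\le C$ for unit $u$. In case (b) this is clear because $\mathcal K$ is diagonal. The first condition is then the moment bound for quadratic forms in independent variables \citep[Lemma~B.26]{bs}.

In case (a), applying the Poincar\'e inequality to $f$ and to $(f-\E f)^2$ gives $\E|f-\E f|^4\le C\,\E|\nabla f|^4$. Used for linear and then for quadratic $f$, this gives the first condition. For a symmetric tensor $A$ of order three with slices $A_i$, let $f(z)=\langle A,z^{\otimes3}\rangle-3\sum_iz_i\tr A_i$. Then $\partial_if=3(z^\top A_iz-\tr A_i)$, so $\Var f(Z)\le C|A|^2$. Therefore $|\langle\mathcal K,u\otimes A\rangle|=|\E[\langle u,Z\rangle f(Z)]|\le C|A|$.

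Let $Z_0$ be independent of $Z$ and distributed as $1/r$ under the law of $r$ weighted by $r/\E r$. Then $\E Z_0^2=1$ and $\E Z_0^8\le K$. The vector $(Z_0,Z)$ is regular. The first condition follows by splitting $A$ into blocks. For the second, the range of $P$ lies in $\R\oplus E$ for some $E\subset\R^m$ with $\dim E\le\operatorname{rank}P$. On that space the only nonzero blocks of the difference in \eqref{eq:reg} are $\E Z_0^4-3$, the restriction of $\mathcal K$, and $\E Z_0$ times the restriction of $\E Z^{\otimes3}$. Each slice $\E[\langle u,Z\rangle ZZ^\top]$ of the last tensor has norm at most $C$, by the first condition and the Cauchy--Schwarz inequality.

Finally, $(1,rZ)$ and $(\E r)(Z_0,Z)$ have the same zonoid, and hence so do their projections. The matrix $O=(B_k\Sigma B_k^\top)^{-1/2}B_k\Gamma$ has orthonormal rows, and the vector attached to $F_{B_k}$ in Section~\ref{sec:index} is $(1,rOZ)$. Its index equals that of the regular vector $(Z_0,OZ)$, and Lemma~\ref{lem:reg} applies.
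\end{proof}

\section{Asymptotic properties of the sample version}
\label{sm:sample}

In this section constants may also depend on $p$. Under the assumptions of Theorem~\ref{thm:sample}, $Y$ is regular and satisfies a Poincar\'e inequality. The latter implies exponential concentration of Lipschitz functions \citep{ledoux}. So, for every orthogonal projection $P$ of rank $k$,
\begin{equation}\label{eq:conc}
\bP\bigl(\bigl||PY|-\sqrt k\bigr|>t\bigr)\le Ce^{-ct}.
\end{equation}
For $U=u_1\wedge\dots\wedge u_p$, let $\hat D(U)$ be the average of $|Y_{j_1}\wedge\dots\wedge Y_{j_{N-p}}\wedge U|$ over tuples of distinct indices in $\{1,\dots,n\}$.

\begin{proposition}\label{prop:lower}
With $D_0$ as in \eqref{eq:frames}, $\ \inf_{|U|=1}\hat D(U)\ge(1-o_P(1))D_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: large samples.} Consider any regular vector of dimension $k\to\infty$ and a sample of size $n'$ with $n'/k^2\to\infty$. For the empirical distribution, $v_1$ changes by a factor $1+O_P(n'^{-1/2})$, and $\zeta$ is replaced by
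\[
\hat\zeta=\sum_i|Y_i|\Bigl(\phi(Y_i/|Y_i|)-\int\phi\,d\omega\Bigr)\Big/\sum_i|Y_i| .
\]
Chebyshev's inequality in Hilbert space gives $|\hat\zeta|=O_P(|\zeta|+n'^{-1/2})$. So the empirical index is $O_P(1/k+k^2/n')$, and \eqref{eq:frames} holds for the empirical distribution with the population constant $D_0$. Tuples with a repeated index contribute zero, so omitting them increases the average. This proves the proposition for such vectors and sample sizes. We may therefore assume $n\le N^3$.

\emph{Step 2: choosing observations one at a time.} Let $l=\lceil N^{1/3}\rceil$ and $n_k=n-N+k$. Products and sums over $k$ run over $l<k\le N$. For distinct indices $I=(i_N,\dots,i_{l+1})$ put $W_N=\R^N$ and $W_{k-1}=W_k\cap Y_{i_k}^\perp$, with projections $P_k$. Define
\[
b_k=\E_Y|P_kY|,\qquad \hat b_k=\frac1{n_k}\sum_{i=1}^n|P_kY_i|,\qquad \pi(I)=\prod_k\frac{|P_kY_{i_k}|}{n_k\hat b_k},
\]
with $\pi(I)=0$ if the chosen vectors are linearly dependent. If the data span $\R^N$, then $\pi$ is the law of the process that picks $i_k$ with probability proportional to $|P_kY_i|$. Let $\hat D_I$ be the analogue of $\hat D$ in $W_l$, built from the projections of the $n_l$ unchosen observations. Then
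\begin{equation}\label{eq:rep}
\hat D(U)=\sum_I\pi(I)\Bigl(\prod_k\hat b_k\Bigr)\hat D_I(P_lU).
\end{equation}

Let $\bP'$ be the following law of the data and $I$. The tuple $I$ is uniform. The vectors $Y_{i_k}$ are drawn successively with densities $|P_ky|/b_k$ relative to the law of $Y$. The other observations are independent copies of $Y$. Under $\bP'$ the subspaces $W_k$ are those of Subsection~\ref{sm:main}. The joint measure given by an ordinary sample and $\pi$ has density $\prod_kb_k/\hat b_k$ relative to $\bP'$.

We show that this density tends to $1$ in $\bP'$-probability. By \eqref{eq:conc}, $f_k(y)=|P_ky|/b_k-1$ has mean zero and $L^4$ norm at most $Ck^{-1/2}$. We have
\[
n_k\Bigl(\frac{\hat b_k}{b_k}-1\Bigr)=\sum_{i\notin I}f_k(Y_i)+\sum_{l<j\le k}f_k(Y_{i_j}).
\]
The first sum has $L^2$ norm at most $C\sqrt{n/k}$. In the second, the term $j$ has conditional mean $\E_Y[f_kf_j]=O((kj)^{-1/2})$ and conditional second moment $O(1/k)$. So that sum has bounded $L^2$ norm. Hence $\sum_k|\hat b_k/b_k-1|$ has expectation at most $C\sqrt{N/n}\to0$. Consequently, if $\bP'(\mathcal E)\to1$ for events $\mathcal E$, then $\pi(\mathcal E)\to1$ in probability for an ordinary sample.

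We take for $\mathcal E$ the event that both of the following hold, where $o(1)$ is a suitable deterministic sequence:
\begin{gather}
\bigl||P_kY_i|-\sqrt k\bigr|\le\log^2N\quad\text{for all $l<k\le N$ and }i\notin\{i_N,\dots,i_{k+1}\},\label{eq:E1}\\
\Bigl(\prod_k\hat b_k\Bigr)\hat D_I(P_lU)\ge(1-o(1))\,D_0\,(N/l)^{p/2}|P_lU|\quad\text{for all }U.\label{eq:E2}
\end{gather}
Property \eqref{eq:E1} has $\bP'$-probability tending to one by \eqref{eq:conc} and a union bound, since the densities $1+f_j$ are bounded in $L^2$. For \eqref{eq:E2}, apply Step~1 in $W_l$, conditionally on $W_l$. Uniformly in $U$,
\[
\hat D_I(P_lU)\ge(1-o_P(1))\,\beta_1\cdots\beta_{l-p}\,(b_l/\beta_l)^{l-p}|P_lU| .
\]
By Lemma~\ref{lem:reg}, \eqref{eq:tau} and \eqref{eq:Pi}, we also have $(b_l/\beta_l)^l\prod_k(b_k/\beta_k)=(1+o_P(1))v_1^N$. Combining these with $\prod_k\hat b_k/b_k\to1$, $b_l/\beta_l\to1$, $v_1\to1$ and $\beta_k\sim\sqrt k$ gives \eqref{eq:E2}. Note that $\mathcal E$ does not depend on $U$.

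\emph{Step 3: no $U$ shrinks too fast.} Put $t=\log^{2/3}N$ and $\vartheta=\log^{-5/4}N$. The inequality of \citet{rudelson} states that
\[
\E\Bigl\|\frac1n\sum_iY_iY_i^\top-I\Bigr\|\le C\sqrt{\frac{\log n}n}\,\bigl(\E|Y|^{\log n}\bigr)^{1/\log n}
\]
whenever the right side is less than one. By \eqref{eq:conc} it is $O(\log^{-3/2}N)$. The function $\min(x^2,t^2)$ is $2t$-Lipschitz. By symmetrization and contraction \citep{lt}, the sample means of $\min(\langle u,Y\rangle^2,t^2)$ differ from their expectations by $O_P(t\sqrt{N/n})$, uniformly in unit $u$. These expectations are at least $1-C/t^2$. All three errors are $o(\vartheta)$. So with probability tending to one, for all unit $u$,
\begin{equation}\label{eq:data}
\Bigl|\frac1n\sum_i\langle u,Y_i\rangle^2-1\Bigr|\le\vartheta,\qquad\frac1n\sum_i\bigl(\langle u,Y_i\rangle^2-t^2\bigr)_+\le\vartheta .
\end{equation}

Fix such data and any $U$ with $|U|=1$. Run the process $\pi$, stopping it at the first $k$ for which \eqref{eq:E1} fails. Let $Q_k$ project onto the span of $P_ku_1,\dots,P_ku_p$. Then
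\[
|P_{k-1}U|^2=(1-\alpha_k)|P_kU|^2,\qquad\alpha_k=|Q_kY_{i_k}|^2/|P_kY_{i_k}|^2 .
\]
Before stopping, \eqref{eq:E1} and \eqref{eq:data} bound the conditional mean of $\alpha_k$ by
\[
\frac{np(1+\vartheta)}{n_k(\sqrt k-\log^2N)^2}\le\frac pk(1+C\vartheta).
\]
Since $x^4\le t^2x^2+2k(x^2-t^2)_+$ for $x^2\le2k$, they bound its conditional second moment by
\[
\frac C{nk^2}\sum_i|Q_kY_i|^4\le C\Bigl(\frac{t^2}{k^2}+\frac\vartheta k\Bigr).
\]
As $\vartheta\log N\to0$, the means sum to at most $p\log(N/l)+o(1)$ and the second moments sum to $o(1)$. By the inequalities of Chebyshev and Markov, outside a set of $\pi$-probability $o(1)$, either \eqref{eq:E1} fails or
\[
\sum_k\alpha_k\le p\log(N/l)+o(1)\quad\text{and}\quad\sum_k\alpha_k^2=o(1).
\]
In the latter case $|P_lU|\ge(1-o(1))(l/N)^{p/2}$. These bounds are uniform in $U$. Now \eqref{eq:rep} and \eqref{eq:E2} give $\hat D(U)\ge(1-o(1))(\pi(\mathcal E)-o(1))D_0$ for all $U$ at once.
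\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
For a nonrandom $U_0$ with $|U_0|=1$, \eqref{eq:frames} gives $\E\hat D(U_0)/D_0\to1$. This variable is nonnegative, so Proposition~\ref{prop:lower} implies $\hat D(U_0)/D_0\to1$ in probability.

The dispersion $\sigma_\Delta((\hat F_n)_{B_q})$ equals $\hat D(U)$ times a factor not depending on $B_q$, with $U$ as in \eqref{eq:jacobi}. Compare a sample minimizer $\hat B_q$ with the matrix of the last $q$ eigenvectors of $\Sigma$. This gives
\[
\det(\hat B_q\Sigma\hat B_q^\top)\le(1+o_P(1))\min_{B_q}\det(B_q\Sigma B_q^\top),
\]
and Lemma~\ref{lem:dk} proves the first assertion. Likewise $V(x,\hat F_n)$ is proportional to $\hat D(U)$ for $p=1$ and $U=(1,\Sigma^{-1/2}(x-\mu))$. Comparing $\hat\mu$ with $\mu$ gives $\sqrt{1+M(\hat\mu)^2}\le1+o_P(1)$.
\end{proof}

\end{document}
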